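# Coarsening a Coarsening: How Fast Calibrated Models Can Forget Their Target

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution is *calibrated* with respect to a target if it is obtained by averaging the target over the blocks of a partition. Haghtalab, Musco and Waggoner showed that this restriction makes many local losses suitable for distribution learning. We ask what remains when each model is calibrated only with respect to the previous model. Such a chain can leave the support of the target while reporting almost no excess log loss. We determine the cost of doing so, up to absolute constants, for every target supported on at most half of the domain and every number $k$ of generations. The cost is the roughness of the target's rank–frequency curve, measured at rank $r$ over a window of width $\sqrt r+r/\sqrt k$. One sequence of partitions attains it for all targets with a given ranking. For Zipf targets with large support, calibration slows forgetting by only a constant factor. For uniform targets it slows forgetting quadratically, and we find the sharp asymptotic constant. Finally, on data from the target, every loss that is concave and increasing in $\ln(1/q_x)$ stays proper in all generations, while the squared log loss fails in the second.

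## 1 Introduction

Generative models are often fitted to the output of other models, through distillation or synthetic data. A guarantee that relates a model to its training distribution then relates it only to its predecessor, and one would like to know whether the guarantee is inherited.

We study this question for the notion of calibration introduced by Haghtalab, Musco and Waggoner [6]. A candidate $q$ is calibrated with respect to a target $p$ if every level set of $q$ has the same mass under $p$ and $q$. They interpret such a candidate as one that omits detail without misrepresenting the target. They prove that losses $f(1/q_x)$, with $f$ increasing and concave, are proper over these candidates.

**Motivating example.** Calibration is not transitive. In the chain
$$\left(\tfrac12,\tfrac12,0,0\right)\to\left(\tfrac12,\tfrac14,\tfrac14,0\right)\to\left(\tfrac38,\tfrac18,\tfrac38,\tfrac18\right)\to\left(\tfrac14,\tfrac18,\tfrac38,\tfrac14\right),$$
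each distribution is calibrated with respect to the previous one. The last puts mass $5/8$ on impossible outcomes, and its most likely outcome is impossible. This is a small case of countercurrent exchange [2, 9].

**Forgetting and results.** A chain could also leave the support by passing to the uniform distribution on a huge domain, but that step has a large log loss. We ask how far a chain can move while its losses stay small. Let each of $k$ generations report its excess log loss on data from its predecessor. The *forgetting cost* $E_k(p)$ is the least possible value of the total reported loss plus the mass remaining on the support of $p$.

**Main results** (informal summary). *Let $p_1\ge p_2\ge\cdots$ be the probabilities of the target.*

1. *If at least half of the domain lies outside the support, then, up to absolute constants,*
$$E_k(p)\asymp\sum_{r\ge1}\Big(\sqrt{p_r}-\sqrt{p_{r+\lceil\sqrt r+r/\sqrt k\,\rceil}}\Big)^2 .$$
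2. *For a uniform target, moving mass $\theta$ off the support requires reported loss at least $(1.806\ldots-o(1))\,\theta/\sqrt k$. The constant is sharp.*
3. *On data from $p$ itself, a nondecreasing loss that is concave in $\ln(1/q_x)$ is proper over all generations, with a margin independent of $k$. Concavity in $1/q_x$ does not suffice for $k=2$.*

| Target, for $1\le r\le n$ | Order of $E_k(p)$ | Generations to reach cost $\epsilon$ |
|---|---|---|
| uniform | $k^{-1/2}+n^{-1/2}$ | $\epsilon^{-2}$ |
| $p_r\propto(n+1-r)^\beta$, fixed $\beta\in(0,1)$ | $(k^{-1/2}+n^{-1/2})^{1+\beta}$ | $\epsilon^{-2/(1+\beta)}$ |
| $p_r\propto e^{-r/m}$, $n\ge m^2\ge1$ | $1/k+1/m$ | $\epsilon^{-1}$ |
| $p_r\propto1/r$ (Zipf), $n\ge2$ | $1/k+1/\ln n$ | $\epsilon^{-1}$ |
| any target, calibration not required | $1/k$ | $\epsilon^{-1}$ |

*Table 1: Examples. The last column takes $n$ and $m$ to be sufficiently large in terms of $\epsilon$.*

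### 1.1 Related work

Kalai and Vempala [7] use the same notion of calibration to prove lower bounds on hallucination for a single model. Shumailov et al. [12] study degradation under recursive training, driven by sampling and approximation errors. Our chains have no sampling error and are chosen adversarially.

Repeated averaging has been studied in several fields. Zylka [17], Thon and Wallace [14], and Gollin et al. [5] study the reachable states. Tao and Yang [13] bound the length of an optimal averaging strategy on a graph in terms of the number of vertices. On atomless spaces, products of conditional expectations approximate rearrangements; see Cherny and Grigoriev [1] and Fritz and Rivera [3]. So the possibility of drift is known, and our subject is its rate.

The closest quantitative results concern $n$ full and $n$ empty water tanks. Countercurrent exchange transfers all but about $\sqrt{n/\pi}$ units [2, 9], and Fritz and Rivera [3] prove it optimal when the number of moves is unrestricted. This corresponds to the first row of Table 1 with $k=\infty$. Czartowski, de Oliveira Junior and Korzekwa [2] approximate any permutation of $d$ values, each repeated $M$ times, to total variation error $d(d-1)/(2\sqrt{\pi M})+o(M^{-1/2})$. Given unused outcomes, Corollary 1 removes the dependence on $d$ and needs no repeated values.

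To our knowledge, neither matching bounds for arbitrary targets nor the optimal dependence on the number of rounds was known. Theorem 2 shows that countercurrent exchange is also asymptotically optimal in entropy production for a given number of rounds. The role of Zipf's law here resembles its role in entanglement embezzlement [15].

## 2 Preliminaries

The domain $\mathcal X$ has $N$ outcomes. The target $p$ has support $S=\{1,\dots,n\}$, labelled so that $p_1\ge\dots\ge p_n$, and we put $p_r=0$ for $r>n$. For a nonnegative vector $v$, let $v(B)=\sum_{x\in B}v_x$ and $H(v)=\sum_xv_x\ln(1/v_x)$. Functions act on vectors entrywise, and $\|\cdot\|$ is the Euclidean norm. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

An *averaging operator* $P$ replaces a vector by its average on each block of a partition of $\mathcal X$. It is a doubly stochastic orthogonal projection. A distribution $q$ is calibrated with respect to $p$ exactly when $q=Pp$ for some such $P$.

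**Definition 1 (Descendants).** $\mathcal C^k(p)$ is the set of distributions $P_k\cdots P_1p$, where the $P_j$ are averaging operators.

Let $\mathrm{kl}(a,b)=a\ln(a/b)-a+b$ and $\mathrm{KL}(v,u)=\sum_x\mathrm{kl}(v_x,u_x)$. The function $\mathrm{kl}$ is convex in $a$ and is at most $(a-b)^2/b$. We use the standard bounds
$$(\sqrt a-\sqrt b)^2\le\mathrm{kl}(a,b),\qquad \mathrm{kl}(a,b)\le9(\sqrt a-\sqrt b)^2\ \text{ if }a\le4b.\tag{1}$$
For doubly stochastic $T$ and nonnegative $v,u$, expanding the sums gives
$$H(Tv)-H(v)=\sum_{x,y}T_{yx}\,\mathrm{kl}\big(v_x,(Tv)_y\big)\le\sum_{x,y}T_{yx}\,\mathrm{kl}(v_x,u_y),\tag{2}$$
where the gap in the inequality is $\mathrm{KL}(Tv,u)$.

**Definition 2 (Roughness).** For $k\ge1$, let $w(r)=\lceil\sqrt r+r/\sqrt k\,\rceil$ and
$$\omega_k(p)=\sum_{r\ge1}\big(\sqrt{p_r}-\sqrt{p_{r+w(r)}}\big)^2 .$$

The proofs use a version with disjoint windows. Put $r_0=1$, $w_c=w(r_c)$ and $r_{c+1}=r_c+w_c$. *Cell $c$* is the set of integers in $[r_c,r_{c+1})$. Since $w(r)\le2r$ and $w(3r)\le3w(r)$, we have $r_{c+1}\le3r_c$ and $w_c\le w_{c+1}\le3w_c$. Define
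$$s_c=\sqrt{p_{r_c}},\qquad\Delta_c=s_c-s_{c+1},\qquad\Omega=\sum_cw_c\Delta_c^2 .$$
The following estimates are proved in Appendix A.

**Lemma 1.** *For all $p$ and $k$,*
$$\frac1{16k}\le\omega_k(p)\le2\big(k^{-1/2}+\sqrt{p_1}\big)\qquad\text{and}\qquad\frac{\omega_k(p)}4\le\Omega\le8\,\omega_k(p).$$

## 3 Two Ways to Evaluate a Chain of Models

### 3.1 Evaluation Against the Predecessor

Let $q^0=p$ and $q^j=P_jq^{j-1}$. On data from $q^{j-1}$, the excess log loss of $q^j$ is $\mathrm{KL}(q^{j-1},q^j)$. By calibration this equals $H(q^j)-H(q^{j-1})$. The reported losses therefore add up to $H(q^k)-H(p)$.

**Definition 3 (Forgetting Cost).**
$$E_k(p)=\min_{q\in\mathcal C^k(p)}\big\{H(q)-H(p)+q(S)\big\}.$$

**Example 1.** Suppose that $S\ne\mathcal X$ and that the chain need not be calibrated. Let $R=\sum_j\mathrm{KL}(q^{j-1},q^j)$. By (1) and the triangle inequality,
$$1-q^k(S)\le\|\sqrt p-\sqrt{q^k}\|^2\le kR,$$
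so $R+q^k(S)\ge1/k$.

For a matching chain, take $\tilde p$ supported outside $S$, let $\delta=\pi/(2k+2)$, and put $q^j=\cos^2(j\delta)\,p+\sin^2(j\delta)\,\tilde p$. Then $q^{j-1}\le4q^j$, so (1) gives $R\le9k\delta^2$. Also $q^k(S)\le\delta^2$. Without calibration, the cost is thus $\Theta(1/k)$ for every target.

### 3.2 Evaluation Against the Target

If data from $p$ is available, a descendant can be scored by $\ell(q;p)=\sum_xp_x\,\ell(q,x)$. Following [6], a loss is *proper over $\mathcal C^k$* if $\ell(q;p)\ge\ell(p;p)$ for all $p$ and all $q\in\mathcal C^k(p)$. The results of [6] concern $k=1$.

## 4 Main Results

Our main theorem determines the forgetting cost.

**Theorem 1 (Forgetting Cost).** *There are absolute constants $c,C>0$ such that, for all $k\ge1$ and all $p$ with $|S|\le N/2$,*
$$c\,\omega_k(p)\le E_k(p)\le C\,\omega_k(p).$$

Section 4.1 proves the lower bound and Section 4.2 the upper bound.

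### 4.1 The Lower Bound

Averaging is linear, so we can study each layer of the target separately. The key fact is that a set of size $r$ cannot be moved without leaving about $w(r)$ units elsewhere.

**Lemma 2.** *Let $T$ be a product of $k$ averaging operators, and let $A,B$ be disjoint sets of size $r$. Then $\delta=r-\langle\mathbf 1_B,T\mathbf 1_A\rangle$ satisfies $\delta\ge\sqrt r/2$ and $\delta\ge r/(8\sqrt k)$. In particular, $\delta\ge w(r)/20$.*

*Proof.* The first bound is essentially the optimality theorem of [3]. Appendix A includes a short proof.

For the second, let $g^j=P_j\cdots P_1\mathbf 1_A$, $g=g^k$, $V_j=\sum_xg^j_x(1-g^j_x)$ and $V=V_k$. Each $P_j$ is an orthogonal projection that preserves sums, so
$$V_j-V_{j-1}=\|g^j-g^{j-1}\|^2,\qquad V_0=0.\tag{3}$$
Let $\zeta(t)=3t^2-2t^3$. On $[0,1]$ we have $\zeta'(t)=6t(1-t)$, $|\zeta''|\le6$ and $|\zeta(t)-t|\le t(1-t)$. Taylor expansion at $g^j$, Cauchy–Schwarz and $t(1-t)\le1/4$ give
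$$\|\zeta(g^j)-\zeta(g^{j-1})\|_1\le3\sqrt V\,\|g^j-g^{j-1}\|+3\|g^j-g^{j-1}\|^2 .$$
Summing over $j$ and using (3) yields $\|\zeta(g)-\mathbf 1_A\|_1\le(3\sqrt k+3)V$. Hence $\|g-\mathbf 1_A\|_1\le(3\sqrt k+4)V$.

Now $\|g-\mathbf 1_A\|_1=2g(\mathcal X\setminus A)\ge2(r-\delta)$, and
$$V\le\sum_{x\in B}(1-g_x)+\sum_{x\notin B}g_x=2\delta .$$
Therefore $r\le(3\sqrt k+5)\delta\le8\sqrt k\,\delta$. Together the two bounds give $w(r)\le2(\sqrt r+r/\sqrt k)\le20\delta$. ∎

*Proof of the lower bound in Theorem 1.* Let $q=Tp\in\mathcal C^k(p)$ and $\eta=H(q)-H(p)$. Let $\tilde q$ be $q$ with its entries on $S$ set to zero. Let $y_1,\dots,y_n$ be the $n$ most likely outcomes of $q$ outside $S$, in decreasing order, and let $\tilde p$ put mass $p_r$ on $y_r$.

Write $\rho(f,g)^2=\sum_{x,y}T_{yx}(f_x-g_y)^2$. Since $T$ is doubly stochastic, $\rho(f,g')\le\rho(f,g)+\|g-g'\|$. By (1) and (2), $\rho(\sqrt p,\sqrt q)^2\le\eta$, so
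$$\rho(\sqrt p,\sqrt{\tilde q})\le\sqrt\eta+\sqrt{q(S)} .$$
The vectors $\tilde p$ and $\tilde q$ are ordered alike, and $T$ is a mixture of permutations. The rearrangement inequality therefore gives $\|\sqrt{\tilde p}-\sqrt{\tilde q}\|\le\rho(\sqrt p,\sqrt{\tilde q})$. Consequently
$$\rho(\sqrt p,\sqrt{\tilde p})^2\le8\big(\eta+q(S)\big).\tag{4}$$

Put $\nu_r=\sqrt{p_r}-\sqrt{p_{r+1}}$, $A_r=\{1,\dots,r\}$ and $B_r=\{y_1,\dots,y_r\}$. Then $\sqrt p=\sum_r\nu_r\mathbf 1_{A_r}$ and $\sqrt{\tilde p}=\sum_r\nu_r\mathbf 1_{B_r}$, so
$$\rho(\sqrt p,\sqrt{\tilde p})^2=2\sum_{r,r'\le n}\nu_r\nu_{r'}\big[\min(r,r')-\langle\mathbf 1_{B_{r'}},T\mathbf 1_{A_r}\rangle\big].$$
Every bracket is nonnegative. By Lemma 2 applied to $A_m,B_m$ with $m=\max(r,r')$, it is also at least $w(m)/20-|r-r'|$.

Split cell $c$ into at most 40 runs of diameter at most $w_c/40$. For $r,r'$ in the same run, the bracket is at least $w_c/40$. The $\nu_r$ sum to $\Delta_c$ over the cell, so Cauchy–Schwarz gives
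$$\rho(\sqrt p,\sqrt{\tilde p})^2\ge2\sum_c\frac{w_c}{40}\cdot\frac{\Delta_c^2}{40}=\frac{\Omega}{800}.$$
Combining this with (4) and Lemma 1 proves the bound. ∎

### 4.2 The Upper Bound

We prove a stronger statement: one sequence of partitions moves every target with a given ranking close to a prescribed copy of itself.

**Proposition 1.** *Fix $k$ and $2n$ distinct outcomes $1,\dots,n,y_1,\dots,y_n$. There is a product $T$ of $k$ averaging operators with the following property. For every distribution $p_1\ge\dots\ge p_n\ge0$ on $\{1,\dots,n\}$, if $\tilde p$ puts mass $p_r$ on $y_r$, then*
$$H(Tp)-H(p)+\|\sqrt{Tp}-\sqrt{\tilde p}\|^2\lesssim\omega_k(p).$$

The squared norm is at least $(Tp)(S)$, so this completes Theorem 1.

The construction keeps outcomes in a list. After an interval of the list is averaged, its outcomes are tied, and they can be reordered freely. Outcomes can thus travel far along the list while the list of probabilities is only slightly blurred. The next lemma, proved in Appendix B, bounds the blur.

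**Lemma 3.** *For every $K$ there are $k_0$ and $C_K$ such that the following holds for $k\ge k_0$. Let $v$ be obtained from $(p_1,p_2,\dots)$ by averaging successively over intervals $I_1,\dots,I_J$ of positive integers. Suppose that*
$$\sum_{j:\,r\in I_j}|I_j|^2\le K\,w(r)^2\qquad\text{for all }r.\tag{5}$$
*Then $H(v)-H(p)+\|\sqrt v-\sqrt p\|^2\le C_K\,\Omega$.*

*Proof of Proposition 1.* For $k$ below any absolute constant, the identity works, since $\omega_k(p)\ge1/(16k)$. So assume $k$ is large, and let $L=\lceil\log_2k\rceil$. A *round* is one averaging operator.

**The lists.** Take blocks $X_0,X_1,\dots$ of *old* tokens and $Y_0,Y_1,\dots$ of *new* tokens, with $|X_i|=|Y_i|=2^i$. For an integer $d$, the list $\mathcal W_d$ has each family in increasing order, with $Y_j$ before $X_i$ exactly when $j-i<d$. In $\mathcal W_d$, the block $Y_{i+d}$, if it exists, immediately follows $X_i$. Exchanging all these pairs produces $\mathcal W_{d+1}$. We go from $\mathcal W_{-L}$ to $\mathcal W_{L+1}$.

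Let $Z$ be the set of positions at most $n$ that hold new tokens in $\mathcal W_{-L}$. There $Y_j$ follows $X_0,\dots,X_{j+L}$, so the $b$-th new token has position at least $kb$. Hence
$$p(Z)\le\sum_{b\ge1}p_{kb}\le1/k.$$
Keep only the first $n-|Z|$ old tokens and the first $n$ new tokens. This leaves the first $n$ positions of $\mathcal W_{-L}$ unchanged. Identify the old token in position $r$ with outcome $r$, and the $b$-th new token with $y_b$.

**The first round.** For each $r\in Z$, average outcome $r$ with the new token in position $r$. These outcomes $r$ are never used again. The probabilities along the list are now $p'=p-\frac12p\,\mathbf 1_Z$.

**Phase $d$, for $d=-L,\dots,L$.** Let $m_d=\lfloor k2^{-|d|/3}/20\rfloor$. For large $k$ we have $m_d\ge k2^{-|d|/3}/40$. We exchange all nonempty pairs $X_i,Y_j$ with $j-i=d$ in parallel.

For one such pair, let $\alpha=2^{\max(i,j)}$, $\beta=2^{\min(i,j)}$ and $\lambda=\lceil\alpha/m_d\rceil$. Cut each block into at most $m_d$ pieces of length $\lambda$, allowing one shorter piece. Number the pieces of each block outward from the common boundary. In round $a+b-1$ of the phase, old piece $a$ and new piece $b$ are adjacent. Average their union and swap them, keeping the order within each piece.

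The phase takes at most $2m_d$ rounds. Since $\sum_{d\in\mathbb Z}2^{-|d|/3}<9$, the whole construction takes at most $1+0.9k\le k$ rounds.

**Verifying (5).** Let $r$ be a position occupied by this pair. All earlier blocks have full size, so $r\ge\alpha$. Thus
$$1\le\beta\le2^{-|d|}r,\qquad\lambda\le1+40\cdot2^{|d|/3}r/k .$$
Each piece moves in one direction, and it advances by at least $\lambda$ in any two consecutive swaps. So at most three of its swaps cover $r$. One of the blocks has at most $\lceil\beta/\lambda\rceil$ pieces, and each averaged interval has length at most $2\lambda$. The phase therefore contributes at most
$$12(\beta\lambda+\lambda^2)\lesssim2^{-|d|}r+2^{-2|d|/3}\frac{r^2}k+2^{2|d|/3}\frac{r^2}{k^2}$$
to the left side of (5). Summing over $|d|\le L$ gives $O(r+r^2/k)$, so (5) holds with an absolute $K$.

Let $M$ be the product of these interval averages, acting on positions. Put $v=Mp$ and $\eta=H(v)-H(p)$. By Lemmas 1 and 3,
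$$\eta+\|\sqrt v-\sqrt p\|^2+1/k\lesssim\omega_k(p).\tag{6}$$
The final distribution $q=Tp$ equals $Mp'$ along the final list, and $p_r/2$ on each outcome $r\in Z$.

**The reported loss.** By (1), $v_y\le2p_x+2\,\mathrm{kl}(p_x,v_y)$. Convexity then gives
$$\mathrm{kl}(p_x/2,v_y)\le\tfrac12\mathrm{kl}(p_x,v_y)+\tfrac12v_y\le\tfrac32\mathrm{kl}(p_x,v_y)+p_x .$$
Applying (2) to $p'$, with reference vector $v$, shows that $H(Mp')-H(p')\le\frac32\eta+p(Z)$. The first round adds $p(Z)\ln2$. By (6), $H(q)-H(p)\lesssim\omega_k(p)$.

**The distance to $\tilde p$.** In the final list, $X_i$ follows $Y_0,\dots,Y_{i+L}$. So the $a$-th old token has position at least $ka$ or greater than $n$. The set $Z'$ of these positions thus has $p(Z')\le1/k$. Since $Mp'\le v$,
$$q(\{1,\dots,n\})\le\tfrac12p(Z)+v(Z')\le\tfrac12p(Z)+2p(Z')+2\|\sqrt v-\sqrt p\|^2\lesssim\omega_k(p).$$
At most $b/k$ old tokens precede $y_b$, so its position lies in $[b,b+w(b)]$. Hence
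$$\sum_b\big(\sqrt{q_{y_b}}-\sqrt{p_b}\big)^2\le3\Big(\|\sqrt{Mp'}-\sqrt v\|^2+\|\sqrt v-\sqrt p\|^2+\omega_k(p)\Big).$$
The first norm satisfies $\|\sqrt{Mp'}-\sqrt v\|^2\le\|M(p-p')\|_1\le1/k$, and (6) finishes the proof. ∎

Because $T$ does not depend on the values of $p$, we also obtain an $\ell_1$ bound.

**Corollary 1.** *Suppose $|S|\le N/3$, and let $\tilde p$ be any relabelling of $p$. Then some $q\in\mathcal C^{2k}(p)$ has $\|q-\tilde p\|_1\lesssim k^{-1/2}+\sqrt{p_1}$.*

*Proof.* First let the supports be disjoint, and take $T$ from Proposition 1. If $p$ is uniform on $\{1,\dots,r\}$, then $Tp\le1/r$ entrywise, so
$$\|Tp-\tilde p\|_1=2(Tp)(\mathcal X\setminus\{y_1,\dots,y_r\})\le2\|\sqrt{Tp}-\sqrt{\tilde p}\|^2\lesssim k^{-1/2}+r^{-1/2}.$$
A general $p$ is a mixture of these distributions with weights $r(p_r-p_{r+1})$. Cauchy–Schwarz gives $\sum_r\sqrt r\,(p_r-p_{r+1})\le\sqrt{p_1}$, which proves the disjoint case. Otherwise, pass through a copy disjoint from both supports, and use that averaging contracts $\ell_1$. ∎

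By Lemma 2, both terms are necessary for uniform targets.

### 4.3 The Sharp Constant for Uniform Targets

Let $\Phi$ be the standard normal distribution function, and let $\mathcal I(t)=\Phi'(\Phi^{-1}(t))$ be the Gaussian isoperimetric profile. Define
$$\kappa=\int_0^1\frac{\mathcal I(t)}t\,dt=\int_{\mathbb R}\frac{\Phi'(z)^2}{\Phi(z)}\,dz\approx0.903 .$$

**Theorem 2 (Sharp Constant).** *Let $p$ be uniform on $S$. Every $q\in\mathcal C^k(p)$ satisfies*
$$H(q)-H(p)\ge\frac{2\kappa-o(1)}{\sqrt k}\;q(\mathcal X\setminus S),$$
*where $o(1)\to0$ as $k\to\infty$, uniformly in $n$, $N$ and $q$. Conversely, fix $\theta\in(0,1]$, and let $k\to\infty$ and $n/k\to\infty$ with $N\ge2n$. Then some $q\in\mathcal C^k(p)$ has $q(\mathcal X\setminus S)=\theta-o(1)$ and $H(q)-H(p)=(2\kappa\theta+o(1))/\sqrt k$.*

The proof is in Appendix C. It replaces the potential $t(1-t)$ of Lemma 2 by a potential that changes with the generation.

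### 4.4 Properness Over Descendants

We now turn to data from the target. Write a local loss as $\ell(q,x)=\phi(\ln(1/q_x))$, with value $\phi(\infty)$ if $q_x=0$. We exclude point-mass targets, so that all probabilities are below 1.

**Theorem 3 (Inherited Properness).** *Let $\phi$ be nondecreasing and twice continuously differentiable on $(0,\infty)$.*

*(a) If $\phi$ is concave, then for every $k$ and every $q\in\mathcal C^k(p)$ with $\epsilon=\|p-q\|_1>0$,*
$$\ell(q;p)-\ell(p;p)\ge\phi'\Big(\ln\frac{8N}\epsilon\Big)\frac{\epsilon^2}{128}.$$

*(b) If $\phi''(s)>90e^{-2s}\phi'(s)$ for some $s\ge\ln4$, then $\ell$ is not proper over $\mathcal C^2$ when $N\ge e^s+1$.*

*Proof.* (a) We use the usual Bregman decomposition of a score [4, 11]. The function $D(t)=\phi'(\ln(1/t))$ is nonnegative and nondecreasing, and
$$\ell(q;p)-\ell(p;p)=\sum_x\int_{q_x}^{p_x}D(t)\,dt+\sum_x\int_{q_x}^{p_x}\frac{p_x-t}t\,D(t)\,dt .$$
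The first sum is nonnegative by Jensen's inequality, since an antiderivative of $D$ is convex and $q$ is a doubly stochastic image of $p$. Every term of the second sum is nonnegative.

Consider the $x$ with $\delta_x=p_x-q_x\ge\epsilon/(4N)$. Their $\delta_x$ sum to at least $\epsilon/4$. Integrating only over $[p_x-\delta_x/2,p_x]$ shows that each contributes at least $D(\epsilon/(8N))\,\delta_x^2/(8p_x)$. By Cauchy–Schwarz, $\sum\delta_x^2/p_x\ge\epsilon^2/16$ over these $x$.

(b) Let $t=e^{-s}$ and $m=\lfloor1/(2t)\rfloor\ge\max(2,1/(3t))$. On $\mathbb Z_{2m}$, set $u_{2i}=u_{2i+1}=\cos(2\pi i/m)$ and $p=t(1+\delta u)$. Put the remaining mass on one further outcome.

Average the pairs $\{2i+1,2i+2\}$, and then the pairs $\{2i,2i+1\}$. This gives $q=t(1+\lambda\delta u)$ on the cycle, where $\lambda=\cos^2(\pi/m)$. Since $u$ sums to zero, Taylor expansion gives
$$\ell(q;p)-\ell(p;p)=\frac{t\delta^2\|u\|^2(1-\lambda)}2\big[(1-\lambda)\phi'(s)-(1+\lambda)\phi''(s)\big]+o(\delta^2).$$
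The bracket is negative because $1-\lambda\le\pi^2/m^2\le90t^2$. Take $\delta$ small. ∎

### 4.5 Application of the Main Results to Targets and Losses

We derive Table 1 from Theorem 1. Call a rank $r\le n$ *final* if $r+w(r)>n$. There are $\Theta(w(n))$ final ranks, and all exceed $n/3$.

- **Uniform and tapered targets.** Let $0\le\beta<1$ and $j=n+1-r$, so that $p_r\asymp j^\beta/n^{1+\beta}$. The ranks with $j\le2w(n)$ include the final ones and contribute $\Theta((w(n)/n)^{1+\beta})$. Each other rank contributes $O(w(n)^2j^{\beta-2}/n^{1+\beta})$, and these terms sum to at most the same order for fixed $\beta$.
- **Geometric targets.** A non-final rank contributes $O(p_r(r+r^2/k)/m^2)$, for a total of $O(1/m+1/k)$. The final ranks have mass $O(1/m)$. The ranks in $[m/2,m]$ give the matching lower bound.
- **Zipf targets.** A non-final rank contributes $O(p_r(1/r+1/k))$, and the final ranks have mass $O(1/\ln n)$. The term $r=1$ and Lemma 1 give the matching lower bound.

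Among the losses proposed in [6], Theorem 3(a) covers $(\ln(1/q_x))^a$ for $0<a\le1$ and $\ln\ln(1/q_x)$. The loss $(\ln(e^2/q_x))^2$ is strongly proper over $\mathcal C^1$ by [6]. By Theorem 3(b) with $s=4$, it is not proper over $\mathcal C^2$.

## 5 Discussion

The protection that calibration gives across generations depends on sharp drops in the target's rank–frequency curve. A uniform target has one such drop, and crossing it is slow. A Zipf target with large support is smooth over most of its mass, and can be forgotten about as fast as with no constraint. These are worst-case statements, and we do not claim that ordinary training finds such chains. Evaluation on the original data, with a loss from Theorem 3(a), does not degrade with $k$.

Two questions remain open. The first is the cost of reaching an arbitrary relabelling when no unused outcomes are available. The second is the tradeoff between reported loss and a small escaped mass, which Theorem 2 addresses only for uniform targets.

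## References

[1] A. S. Cherny and P. G. Grigoriev. Dilatation monotone risk measures are law invariant. *Finance and Stochastics* 11, 2007.

[2] J. Czartowski, A. de Oliveira Junior, and K. Korzekwa. Thermal recall: Memory-assisted Markovian thermal processes. arXiv:2303.12840, 2023.

[3] T. Fritz and N. Rivera. Dynamics from iterated averaging. arXiv:2508.21416, 2025.

[4] T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *JASA* 102, 2007.

[5] J. P. Gollin et al. Sharing tea on a graph. arXiv:2405.15353, 2024.

[6] N. Haghtalab, C. Musco, and B. Waggoner. Toward a characterization of loss functions for distribution learning. arXiv:1906.02652, 2019.

[7] A. T. Kalai and S. S. Vempala. Calibrated language models must hallucinate. *STOC*, 2024.

[8] E. Mossel and J. Neeman. Robust optimality of Gaussian noise stability. *J. Eur. Math. Soc.* 17, 2015.

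[9] E. G. Mishchenko and P. F. Pshenichka. Reversible temperature exchange upon thermal contact. arXiv:1702.08845, 2017.

[10] R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika* 41, 1954.

[11] L. J. Savage. Elicitation of personal probabilities and expectations. *JASA* 66, 1971.

[12] I. Shumailov et al. AI models collapse when trained on recursively generated data. *Nature* 631, 2024.

[13] T. Tao and B. Yang. A uniform bound on optimal strategy length in water transport problem. arXiv:2609.30932, 2026.

[14] D. Thon and S. W. Wallace. Dalton transfers, inequality and altruism. *Social Choice and Welfare* 22, 2004.

[15] W. van Dam and P. Hayden. Universal entanglement transformations without communication. *Physical Review A* 67, 2003.

[16] H.-T. Yau. Relative entropy and hydrodynamics of Ginzburg–Landau models. *Letters in Mathematical Physics* 22, 1991.

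[17] C. Zylka. A note on the attainability of states by equalizing processes. *Theoretica Chimica Acta* 68, 1985.

## Appendix A: Additional Proofs for the Lower Bound

### A.1 Proof of Lemma 1

Let $\sigma=k^{-1/2}$, and let $t_r$ be the $r$-th term of $\omega=\omega_k(p)$. By monotonicity,
$$\sum_rp_{r+w(r)}\le\int_0^\infty p_{\lceil(1+\sigma)x\rceil}\,dx=\frac1{1+\sigma}.$$
The triangle inequality gives $\sqrt\omega\ge1-(1+\sigma)^{-1/2}\ge\sigma/4$.

Next, $t_r\le p_r-p_{r+w(r)}$, and a given $j$ lies in at most $w(j)$ of the windows $[r,r+w(r))$. By Cauchy–Schwarz,
$$\omega\le\sum_j(p_j-p_{j+1})w(j)\le2\sum_j(p_j-p_{j+1})(\sqrt j+\sigma j)\le2(\sqrt{p_1}+\sigma).$$

For $r$ in cell $c$ we have $t_r\le(\Delta_c+\Delta_{c+1})^2$, which gives $\omega\le4\Omega$.

For the converse, let $r'$ be the least positive integer with $r'+w(r')\ge r$. Then $r'\le r_c$, so
$$\Delta_c=(s_c-\sqrt{p_r})+(\sqrt{p_r}-s_{c+1})\le\sqrt{t_{r'}}+\sqrt{t_r}.$$
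Since $w(1)=2$ and $w(j+1)-w(j)\le2$, the map $r\mapsto r'$ is at most three-to-one. Squaring and summing over $r$ gives $\Omega\le8\omega$. ∎

### A.2 The First Bound in Lemma 2

Let $\xi(a,b)$ be the probability that a fair coin shows $a$ heads before $b$ tails. For $a,b\ge1$,
$$\xi(0,b)=1,\qquad\xi(a,0)=0,\qquad2\xi(a,b)=\xi(a-1,b)+\xi(a,b-1).\tag{7}$$
Given a vector $g$, list the outcomes in decreasing order of $g$. Let $a_x$ count the outcomes outside $B$ at or before $x$, and let $b_x$ count the outcomes in $B$ at or after $x$. Define
$$\Psi(g)=\sum_x\xi(a_x,b_x)\,g_x .$$
By (7), swapping two adjacent tied outcomes does not change $\Psi$. So $\Psi$ is well defined, continuous and piecewise linear. Its weights are nonincreasing along the list.

First, $\Psi(Pg)\le\Psi(g)$ for every averaging operator $P$. Along the segment $(1-\tau)g+\tau Pg$ with $\tau<1$, the order within each block is that of $g$. On each linear piece, the derivative of $\Psi$ is $\sum_x\xi(a_x,b_x)((Pg)_x-g_x)$. This is nonpositive by Chebyshev's sum inequality on each block.

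Second, $g(B)\le\Psi(g)$. If an outcome outside $B$ immediately precedes one in $B$, they have equal weights. Averaging and swapping them preserves $\Psi$ and does not decrease $g(B)$. After finitely many such steps $B$ comes first, and then $\Psi$ equals the mass of $B$.

Let $G_r$ be the number of heads before the $r$-th tail. The two facts give
$$\langle\mathbf 1_B,T\mathbf 1_A\rangle\le\Psi(\mathbf 1_A)=\sum_{a=1}^r\xi(a,r)=r-\mathbb E(r-G_r)_+ .$$
The probabilities $\pi_j=\Pr[G_r=j]=\binom{j+r-1}j2^{-j-r}$ satisfy $(r-j)\pi_j=2(j+1)\pi_{j+1}-2j\pi_j$. Hence
$$\mathbb E(r-G_r)_+=2r\pi_r=r\binom{2r}r4^{-r}\ge\frac{\sqrt r}2.\qquad∎$$

## Appendix B: Proof of Lemma 3

Let $p=v^0,v^1,\dots,v^J=v$ be the successive vectors. Each is nonincreasing, and its tail sums are at least those of $p$. Put $\eta=H(v)-H(p)$ and $\bar v_r=\max_jv^j_r$. We work on a finite range of positions containing the support and all the intervals. As in the relative entropy method [16], we compare $v^j$ with a slowly varying reference vector.

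**Step 1: a maximal inequality.** We claim that
$$\sum_r(\bar v_r-2p_r)_+\le2\eta.\tag{8}$$
Let $U_j(t)=\sum_r\big(\min(v^j_r,t)-\min(p_r,t)\big)$. By Jensen's inequality, $U_j(t)$ is nonnegative and nondecreasing in $j$. Direct integration gives $\int_0^1U_J(t)\,dt/t=\eta$.

Fix $0<t<\bar v_1$. Let $m$ be the last position with $\bar v_m>t$, and choose $j$ with $v^j_m>t$. Then $v^j_r>t$ exactly when $r\le m$. Comparing the tail sums beyond $m$ gives
$$U_J(t)\ge U_j(t)\ge\sum_{r\le m}(t-p_r)_+ .$$
Therefore $\eta\ge\sum_r\int_0^{\bar v_r}(1-p_r/t)_+\,dt$, which implies (8).

**Step 2: comparison with a reference vector.** Let $u$ be positive and nonincreasing, and put $b_r=\ln(u_r/u_{r+1})$. From the definition of $\mathrm{KL}$,
$$\mathrm{KL}(v,u)+\eta=\mathrm{KL}(p,u)+\sum_j\langle v^{j-1}-v^j,\ln u\rangle .$$
Let $\eta_j=\mathrm{KL}(v^{j-1},v^j)$, so that $\sum_j\eta_j=\eta$. Let $o_j$ be the oscillation of $\ln u$ on $I_j$. Pinsker's inequality on $I_j$ gives
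$$\langle v^{j-1}-v^j,\ln u\rangle\le o_j\sqrt{v^j(I_j)\,\eta_j/2}\le\frac{\eta_j}2+\frac{v^j(I_j)\,o_j^2}4 .$$
Since $v^j$ is constant on $I_j$, Cauchy–Schwarz gives $v^j(I_j)\,o_j^2\le|I_j|^2\sum_{r\in I_j}\bar v_rb_r^2$. By (5),
$$\mathrm{KL}(v,u)+\frac\eta2\le\mathrm{KL}(p,u)+\frac K4\sum_r\bar v_r\big(w(r)b_r\big)^2 .$$
If $K(w(r)b_r)^2\le1/2$ for all $r$, then (8) yields
$$\mathrm{KL}(v,u)+\frac\eta4\le\mathrm{KL}(p,u)+\frac K2\sum_rp_r\big(w(r)b_r\big)^2 .\tag{9}$$

**Step 3: the reference vector.** Choose $\gamma\in(0,1)$ with $36K\ln^2(1/\gamma)\le1/2$. Define $z_0=s_0$ and $z_{c+1}=\gamma z_c+(1-\gamma)s_c$. The differences $e_c=z_c-s_c$ satisfy $e_0=0$ and $e_{c+1}=\gamma e_c+\Delta_c$. Hence
$$e_c=\sum_{i<c}\gamma^{c-1-i}\Delta_i\ge0,\qquad\max(\gamma z_c,s_c)\le z_{c+1}\le z_c .$$
Set $u_{r_c}=z_c^2$ and interpolate $\ln u$ linearly. For $r$ in cell $c$ we have $w(r)\le3w_c$, so
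$$w(r)b_r\le6\ln\frac{z_c}{z_{c+1}}\le6\min\Big(\ln\frac1\gamma,\ \frac{e_c}{z_{c+1}}\Big).$$
Thus (9) applies. Since $\sqrt{p_r}\le s_c\le z_{c+1}$, we also have
$$p_r\big(w(r)b_r\big)^2\le36e_c^2,\qquad0\le\sqrt{u_r}-\sqrt{p_r}\le e_c+\Delta_c .$$
By (1), the right side of (9) is at most $9\sum_cw_c(e_c+\Delta_c)^2+18K\sum_cw_ce_c^2$.

Choose $k_0\ge1$ with $1+4/\sqrt{k_0}\le1/\gamma$. For $k\ge k_0$ we have $r_{c+1}\le r_c/\gamma$ whenever $r_c\ge k_0$, and always $r_{c+1}\le3r_c$. So for $i\le c$,
$$w_c/w_i\le2r_c/r_i\le6k_0\,\gamma^{-(c-i)} .$$
It follows that
$$\sqrt{w_c}\,e_c\le\sqrt{6k_0}\sum_{i<c}\gamma^{(c-i)/2-1}\sqrt{w_i}\,\Delta_i .$$
Young's convolution inequality gives $\sum_cw_ce_c^2=O_K(\Omega)$. Therefore $\eta$, $\mathrm{KL}(v,u)$ and $\mathrm{KL}(p,u)$ are all $O_K(\Omega)$. Finally, (1) gives $\|\sqrt v-\sqrt p\|^2\le2\,\mathrm{KL}(v,u)+2\,\mathrm{KL}(p,u)$. ∎

## Appendix C: Proof of Theorem 2

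### C.1 The Lower Bound

Define $g^j$, $g$ and $V$ as in the proof of Lemma 2, with $A=S$, so that $g=nq$. For $t\in(0,1)$, let $U(t)=\sum_x(\min(g_x,t)-tg_x)$. Then
$$H(q)-H(p)=\frac1n\int_0^1\frac{U(t)}t\,dt,\qquad\|g-\mathbf 1_S\|_1=2n\,q(\mathcal X\setminus S),\qquad V\le\frac{U(t)}{\min(t,1-t)} .$$
Let $c_k(t)$ be the infimum of $\sqrt k\,U(t)/\|g-\mathbf 1_S\|_1$ over all domains, supports and chains with $g\ne\mathbf 1_S$. It is nonnegative and concave in $t$. By Fatou's lemma, it suffices to prove $\liminf_kc_k(t)\ge\mathcal I(t)$ for each $t$.

**The potential.** Fix $t$. For $x\in[0,1]$, write $a=\Phi^{-1}(x)$ and $b=\Phi^{-1}(t)$. Let $W,W'$ be jointly Gaussian standard normals with correlation $\sqrt\tau$ and joint density $\varphi_\tau$. Define
$$F(\tau,x)=\Pr[W\le a,\ W'\le b]-xt .$$
This Gaussian quadrant probability also serves as a potential in [8]. We have $F(\tau,0)=F(\tau,1)=0$ and $F(1,x)=\min(x,t)-xt$.

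The derivative of the quadrant probability with respect to the correlation is the joint density [10]. Differentiating on $(0,1)^2$ gives
$$F_\tau=\frac{\varphi_\tau(a,b)}{2\sqrt\tau}>0,\qquad F_{xx}=-\frac{\sqrt\tau\,\varphi_\tau(a,b)}{\Phi'(a)^2}<0 .$$
Hence $\chi=\sqrt{2F_\tau|F_{xx}|}=\varphi_\tau(a,b)/\Phi'(a)$ satisfies
$$\int_0^1\chi(\tau,x)\,dx=\mathcal I(t)\qquad\text{for every }\tau\in(0,1).$$

Fix $\epsilon\in(0,1/4)$, and restrict $\tau$ to $[\epsilon,1-\epsilon]$. Constants $C$ below depend only on $t$ and $\epsilon$. Put $\mu=(1-\epsilon)\mathcal I(t)$. By Dini's theorem, there is $x_0>0$ with $\int_{x_0}^{1-x_0}\chi\,dx\ge\mu$ for all such $\tau$. Define
$$\psi(\tau,x)=\lambda(\tau)\int_{[0,x]\cap[x_0,1-x_0]}\chi(\tau,x')\,dx',$$
where the smooth factor $\lambda(\tau)\le1$ makes $\psi(\tau,1)=\mu$. Since $\psi=0$ for $x\le x_0$ and $\psi=\mu$ for $x\ge1-x_0$,
$$|\psi_\tau(\tau,x)|+|\psi(\tau,x)-\mu x|\le Cx(1-x).\tag{10}$$

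**One round.** Let $h=(1-2\epsilon)/k$. We claim that, for large $k$, all $\tau\in[\epsilon,1-\epsilon-h]$ and all $x,y\in[0,1]$,
$$F(\tau+h,y)-F(\tau,x)+F_x(\tau,y)(x-y)\ge(1-\epsilon)\sqrt h\,|\psi(\tau,x)-\psi(\tau,y)|-C\sqrt h\,(x-y)^2 .\tag{11}$$
Here $F_x$ extends continuously to the endpoints. The left side is nonnegative, since $F$ is nondecreasing in $\tau$ and concave in $x$.

Take a small $\delta\le x_0/2$ and $C\ge\mu/\delta^2$. The right side is nonpositive if $|x-y|>\delta$, or if the segment between $x$ and $y$ misses $[x_0,1-x_0]$. Otherwise the segment lies in $[x_0/2,1-x_0/2]$. For some intermediate points $\tau'$ and $y'$, the left side equals
$$hF_\tau(\tau',y)+\tfrac12|F_{xx}(\tau,y')|(x-y)^2\ge\sqrt{2hF_\tau(\tau',y)\,|F_{xx}(\tau,y')|}\;|x-y| .$$
On this compact region, $\ln F_\tau$ and $\ln|F_{xx}|$ are uniformly continuous. So for small $\delta$ and $h$, the square root is at least $(1-\epsilon)\sqrt h$ times the maximum of $\chi(\tau,\cdot)$ on the segment. This proves (11).

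**Summing the rounds.** Let $\tau_j=\epsilon+jh$. Apply (11) with $\tau=\tau_{j-1}$, taking $x$ and $y$ to be the entries of $g^{j-1}$ and $g^j$ at each outcome. Sum over outcomes and over $j$. The terms containing $F_x$ cancel within each block, and the remaining left sides telescope to at most $U(t)$.

By (3), the squared increments sum to $V$, and each $V_j\le V$. By (10) and the triangle inequality,
$$\sum_j\|\psi(\tau_{j-1},g^{j-1})-\psi(\tau_{j-1},g^j)\|_1\ge\|\mu\mathbf 1_S-\psi(\tau_k,g)\|_1-khCV\ge\mu\|g-\mathbf 1_S\|_1-2CV .$$
Since $V\le CU(t)$, we conclude, with a larger $C$, that
$$(1+C\sqrt h)\,U(t)\ge(1-\epsilon)\,\mu\sqrt h\,\|g-\mathbf 1_S\|_1 .$$
Letting $k\to\infty$ and then $\epsilon\to0$ gives $\liminf_kc_k(t)\ge\mathcal I(t)$.

### C.2 The Matching Chain

Let $m=\lfloor(k+1)/2\rfloor$ and $\lambda=\lfloor\theta n/m\rfloor$. Take $m$ disjoint pieces of size $\lambda$ inside $S$, and $m$ outside. Average inside piece $a$ with outside piece $b$ in round $a+b-1$. This is countercurrent exchange, and it uses $2m-1\le k$ rounds.

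By (7), the common value of $g$ after this meeting is $1-\xi(a,b)=\xi(b,a)$. With $G_m$ as in Appendix A.2, inside piece $a$ ends at $\Pr[G_m<a]$ and outside piece $b$ ends at $\Pr[G_m\ge b]$. Writing $h_2$ for binary entropy,
$$q(\mathcal X\setminus S)=\frac\lambda n\,\mathbb E\min(G_m,m)=\theta-o(1),\qquad H(q)-H(p)=\frac\lambda n\sum_{a=1}^mh_2\big(\Pr[G_m<a]\big).$$

The variable $G_m$ is a sum of independent geometric variables, with mean $m$ and variance $2m$. Chebyshev's inequality gives the dominating function $h_2(\min(1/2,z^{-2}))$, which is integrable. The central limit theorem and dominated convergence therefore give
$$\frac1{\sqrt{2m}}\sum_{a=1}^mh_2\big(\Pr[G_m<a]\big)\longrightarrow\int_{-\infty}^0h_2(\Phi(z))\,dz=\int_{\mathbb R}\Phi(z)\ln\frac1{\Phi(z)}\,dz=\kappa .$$
The last equality is integration by parts, using the antiderivative $z\Phi(z)+\Phi'(z)$ of $\Phi$. Since $\lambda/n\sim\theta/m$ and $m\sim k/2$, we obtain $H(q)-H(p)=(2\kappa\theta+o(1))/\sqrt k$. ∎
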